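\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}
\newcommand{\yex}{y^{\mathrm{extr}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal Nonlinear Acceleration of Analytic Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the limit of an analytic fixed-point iteration can be recovered from its first $N$ iterates, uniformly in the dimension. For affine maps, the rate is given by a Chebyshev problem on the numerical range of the Jacobian. For analytic maps, we show that the exact minimax rate is given by the same problem on the \emph{multiplicative semigroup} generated by the numerical range. It is attained, with no additive linearization error, by a kernel version of regularized nonlinear acceleration. Extrapolated gradient descent thus reaches the conjugate gradient rate on non-quadratic functions, from any starting point. Momentum and primal-dual methods behave differently. The best worst-case speedup that post-processing can give Nesterov's method tends to one as the condition number grows, and an arbitrarily small cubic term destroys the square-root speedup available for the Chambolle--Pock algorithm on bilinear problems.
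\end{abstract}
\maketitle

\section{Introduction}
Extrapolation methods estimate the fixed point $x^*$ of a map $g$ by a weighted average of iterates, with weights computed from the iterates themselves. Anderson acceleration \cite{And}, reduced rank extrapolation \cite{Sidi} and regularized nonlinear acceleration (RNA) \cite{SAB} are of this type. When $g$ is affine they are Krylov methods, and their error is controlled by a Chebyshev problem
\begin{equation}\label{eq:cheb}
C_N(S)=\min_{\deg p\le N,\ p(1)=1}\ \max_{z\in S}|p(z)|,\qquad \gamma(S)=\lim_{N\to\infty}C_N(S)^{1/N}.
\end{equation}
Bollapragada, Scieur and d'Aspremont \cite{BSA} proved such a bound for multistep algorithms, with $S$ the numerical range of a possibly non-symmetric Jacobian. Their aim was to accelerate momentum and primal-dual methods.

The maps that arise in optimization are rarely affine. The analyses in \cite{SAB,BSA,BTA} treat the nonlinear part of $g$ as noise. The resulting bounds contain an additive term, proportional to the norm of the weights and quadratic in the distance from $x^*$ to the first iterate used. They recover the Chebyshev rate when $N$ is fixed and $x_0\to x^*$. For a fixed starting point and $N\to\infty$, they can at best roughly square the error of the last iterate. This leaves the basic question open: what rate can extrapolation extract from the iterates of a nonlinear map?

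We answer this question for analytic maps. The nonlinear terms are not noise. They create new geometric modes, whose ratios are \emph{products} of eigenvalues. The relevant set is therefore the multiplicative hull
\[
K^\times=\{0\}\cup\bigcup_{n\ge1}K^n,\qquad K^n=\{z_1\cdots z_n: z_i\in K\}.
\]
Our main result, Theorem~\ref{th:main}, states that if the numerical range of the Jacobian is confined to a compact convex subset $K$ of the open unit disk, then the minimax error of extrapolation is
\[
\gamma(K^\times)^{N+o(N)}.
\]
The lower bound holds for every function of the iterates, however close to $x^*$ they start. The upper bound is attained by applying a scalar function entrywise to the Gram matrix of RNA, and needs no knowledge of $K$.

The interval $[0,\rho]$ is closed under multiplication, so gradient descent loses nothing to nonlinearity. The complex spectra of momentum and primal-dual methods are not, and the speedup largely disappears. The table gives the worst-case decrease of the logarithm of the error per iteration, to first order as $q\to0$. Here $q$ is the inverse condition number of the Hessian in the first two rows, and of $B^TB$ in the third, where $B$ is the coupling matrix.

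\begin{center}
\begin{tabular}{l|c|c|c}
 & last iterate & extrapolated, quadratic & extrapolated, analytic\\\hline
Gradient descent & $q$ & $2\sqrt q$ & $2\sqrt q$\\
Nesterov & $\sqrt q$ & $2\sqrt q$ & $\sqrt q$\\
Chambolle--Pock & $q/2$ & at least $\sqrt q$ & at most $2q$
\end{tabular}
\end{center}

Several ingredients are classical. Our scheme is a form of inverse interpolation \cite{Traub}. Kernel regression of a point on its gradient was proposed for optimization in \cite{RGH}, and the duality in Theorem~\ref{th:opt} is that of optimal recovery \cite{GW}. Lifting a nonlinear map to a linear operator on tensor powers goes back to Carleman \cite{Car}, and \cite{DTK} uses such liftings to study algorithms. Products of eigenvalues are known to form the spectrum of compact composition operators \cite{Mac}. Extrapolation with a fixed window on sums of geometric modes is analyzed in \cite{Sidi}, with constants that depend on the individual modes. To our knowledge, the dimension-free rates below and the matching lower bounds are new.

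We study offline extrapolation in exact arithmetic. The optimal weights may be exponentially large in $N$, and we make no claim about rounding errors. Online and restarted schemes, analyzed e.g.\ in \cite{TK,EPRX,LZ}, modify the iterates and are not subject to our lower bounds on rates.

\subsection*{Organization of the paper}
Section~\ref{s:nacc} introduces the kernel scheme and shows that it is near-optimal on each set of iterates. Section~\ref{s:hull} extends Crouzeix's inequality to nonlinear iterations and proves the main theorem. Section~\ref{s:grad} gives non-asymptotic bounds for gradient descent. Section~\ref{s:nonsym} treats Nesterov's method and the Chambolle--Pock algorithm.

\section{Nonlinear Acceleration}\label{s:nacc}

\subsection{General setting}
Let $g$ be a map on $\R^d$ with fixed point $x^*$ and residual $r(x)=g(x)-x$. A base algorithm evaluates $g$ at $y_0,\ldots,y_{N-1}$, and we write $r_i=r(y_i)$. An \emph{extrapolation rule} is any function that maps the iterates and these residuals to an estimate of $x^*$. Tensor powers of $\R^d$ carry their Euclidean norm, and linear maps carry the induced operator norm. We write $\D$ for the closed unit disk and $W(\cdot)$ for the numerical range.

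\begin{definition}
The map $g$ is \emph{$M$-analytic} at $x^*$, with Jacobian $G$, if
\[
g(x^*+e)=x^*+Ge+\sum_{n\ge2}A_ne^{\otimes n}\qquad\text{for }\|e\|<1/M,
\]
where the $A_n:(\R^d)^{\otimes n}\to\R^d$ are linear and $\|A_n\|\le M^{n-1}$.
\end{definition}

Every map that is real analytic near $x^*$ is $M$-analytic for some $M$, and $M$ need not grow with $d$. Consider for instance $\ell_2$-regularized logistic regression, with data vectors of norm at most one and step size $1/L\le4$. The sigmoid is bounded by one on the strip $|\operatorname{Im}z|\le\pi/2$. Cauchy's estimate gives $\|A_n\|\le4(2/\pi)^n$, so the gradient step is $2$-analytic in every dimension.

\subsection{Kernel Nonlinear Acceleration Scheme}
Algorithm~\ref{algo} has the same form as RNA. The latter uses the matrix $(r_i^Tr_j)$ plus a multiple of the identity in place of $H$.

\begin{algorithm}[h]
\caption{Kernel Nonlinear Acceleration (\textbf{KNA})}\label{algo}
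\begin{algorithmic}
\STATE \textbf{Data:} Points $y_0,\ldots,y_{N-1}$ and their residuals. \textbf{Parameter:} Bandwidth $s>0$.
\STATE \textbf{1.} Keep the indices with $\|r_i\|\le s/2$. If there are none, return $y_{N-1}$.
\STATE \textbf{2.} Form $H_{ij}=r_i^Tr_j/(s^2-r_i^Tr_j)$.
\STATE \textbf{3.} Find $c$ minimizing $c^THc$ subject to $\mathbf 1^Tc=1$, and set $\delta=(c^THc)^{1/2}$.
\STATE \textbf{4.} Return $\yex=\sum_ic_iy_i$.
\end{algorithmic}
\end{algorithm}

Let $\F=\bigoplus_{n\ge1}(\R^d)^{\otimes n}$ be the Hilbert direct sum, and define
\[
\phi_s(v)=\big((v/s)^{\otimes n}\big)_{n\ge1}\in\F\qquad\text{for }\|v\|<s.
\]
Then $H_{ij}=\langle\phi_s(r_i),\phi_s(r_j)\rangle$, hence
\begin{equation}\label{eq:delta}
\delta=\min_{\mathbf 1^Tc=1}\Big\|\sum_ic_i\phi_s(r_i)\Big\|.
\end{equation}

\subsection{Computational Complexity}
Forming $H$ takes $O(N^2d)$ operations and computing $c$ takes $O(N^3)$, as for RNA. No further evaluation of $g$ is needed.

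\subsection{Convergence Rate}
We first show that a point near $x^*$ is an affine function of its lifted residual.

\begin{lemma}\label{le:inv}
Let $g$ be $M$-analytic, let $\kappa\ge\max(1,\|(I-G)^{-1}\|)$, and let $s\le1/(8\kappa^2M)$. There is a linear map $\mathcal B:\F\to\R^d$ with $\|\mathcal B\|\le2\kappa s$ such that, for $\|v\|<s$, the point
\[
h(v)=x^*+\mathcal B\phi_s(v)
\]
is the only solution of $r(y)=v$ with $\|y-x^*\|\le1/(4\kappa M)$.
\end{lemma}
\begin{proof}
We solve $r(x^*+e)=v$ by a series $e=\sum_mB_mv^{\otimes m}$, where $B_1=(G-I)^{-1}$ and
\[
B_m=-B_1\sum_{n\ge2}\ \sum_{j_1+\dots+j_n=m}A_n(B_{j_1}\otimes\dots\otimes B_{j_n}).
\]
Let $b_m=\sum_{j\le m}\|B_j\|s^j$. If $b_{m-1}\le2\kappa s$, then $Mb_{m-1}\le1/(4\kappa)$ and
\[
b_m\le\kappa s+\kappa\,\frac{Mb_{m-1}^2}{1-Mb_{m-1}}\le\kappa s+\frac{2\kappa^2s}{4\kappa-1}\le2\kappa s.
\]
By induction, the series converges absolutely and defines a solution within distance $2\kappa s\le1/(4\kappa M)$ of $x^*$. We take $\mathcal B=[sB_1,s^2B_2,\ldots]$.

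On the ball of radius $1/(4\kappa M)$, the nonlinear part of $g$ is Lipschitz with constant at most $(1-\frac1{4\kappa})^{-2}-1\le\frac7{9\kappa}$. This is less than $1/\kappa$, so $r$ is injective there.
\end{proof}

The next theorem shows that the computable number $\delta$ bounds the error of KNA from above, and that of every rule from below. It applies to any points $y_i$, whichever algorithm produced them.

\begin{theorem}\label{th:opt}
Under the assumptions of Lemma~\ref{le:inv}, suppose that at least one point is kept and that the kept points satisfy $\|y_i-x^*\|\le1/(4\kappa M)$. Then
\begin{equation}\label{eq:up}
\|\yex-x^*\|\le2\kappa s\,\delta.
\end{equation}
Suppose moreover that all points are kept and that $r$ is $\ell$-Lipschitz. Then there are two locally defined analytic maps $g_\pm$ that agree with $g$ at every $y_i$, and whose fixed points $x_\pm$ are $s\delta/(2\ell)$ apart. Their residuals have inverses $x_\pm+\mathcal B_\pm\phi_s(v)$ on $\|v\|\le s/2$, with $\|\mathcal B_\pm-\mathcal B\|\le s/(4\ell)$. Any rule thus has error at least $s\delta/(4\ell)$ on one of them.
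\end{theorem}
\begin{proof}
Let $\xi=\sum_ic_i\phi_s(r_i)$. Lemma~\ref{le:inv} gives $\yex-x^*=\mathcal B\xi$, which proves \eqref{eq:up}.

For the second claim we may assume $\delta>0$. Since $\xi$ is the point of smallest norm in an affine hull, $\langle\xi,\phi_s(r_i)\rangle=\delta^2$ for all $i$. So $\psi(v)=\delta-\langle\xi,\phi_s(v)\rangle/\delta$ vanishes at every $r_i$, and $\psi(0)=\delta$. It is $(2/s)$-Lipschitz on $\|v\|\le s/2$, because $\sum_nn^24^{1-n}<4$.

Fix a unit vector $u$ and let $h_\pm=h\pm\frac s{4\ell}\psi u$. From $\|h(v)-h(v')\|\ge\|v-v'\|/\ell$ we get $\|h_\pm(v)-h_\pm(v')\|\ge\|v-v'\|/(2\ell)$. Hence $h_\pm$ has an analytic inverse, and $g_\pm(y)=y+h_\pm^{-1}(y)$ has the stated properties.
\end{proof}

\section{Crouzeix's Theorem \& Chebyshev Polynomials on the Multiplicative Hull}\label{s:hull}
It remains to estimate $\delta$ along the iterates. We do this by lifting the iteration to a linear one on $\F$, which we complexify when needed.

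\subsection{Lifting the Iterations}
Given a series $F(e)=\sum_{j\ge1}F_je^{\otimes j}$ and radii $a,s>0$, define a block upper triangular operator $\mathcal L$ by
\[
\mathcal L_{nm}=a^ms^{-n}\sum_{j_1+\dots+j_n=m}F_{j_1}\otimes\dots\otimes F_{j_n},\qquad m\ge n.
\]

\begin{lemma}\label{le:lift}
In both cases below, $\mathcal L$ is bounded and $\mathcal L\phi_a(e)=\phi_s(F(e))$ for $\|e\|<a$.
\begin{enumerate}
\item[(i)] If $\sum_j\|F_j\|a^j\le s/2$, then $\|\mathcal L\|\le1$.
\item[(ii)] Let $F(e)=g(x^*+e)-x^*$, where $g$ is $M$-analytic and $\|G\|\le\rho<1$. Let $s=a\le(1-\rho)/(6M)$, and write $U=\mathcal L$. Then $\|F(e)\|\le\frac{1+\rho}2\|e\|$ for $\|e\|<a$, and
\[
\|U-U_0\|\le\frac{6Ma}{1-\rho},\qquad\text{where }U_0=\bigoplus_{n\ge1}G^{\otimes n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The identity follows by expanding $F(e)^{\otimes n}$. Coefficient by coefficient in $t$, we have
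\begin{equation}\label{eq:maj}
\sum_m\|\mathcal L_{nm}\|t^m\le\Big(s^{-1}\sum_j\|F_j\|(at)^j\Big)^n.
\end{equation}
Taking $t=1$ and summing over $n$ gives (i).

For (ii), let $b=2Ma/(1-2Ma)$, so that $b\le3Ma\le(1-\rho)/2$. Then $\|F(e)\|\le(\rho+b)\|e\|$. The diagonal blocks of $U$ are those of $U_0$. The terms $m>n$ in \eqref{eq:maj}, evaluated at $t=2$, give
\[
\sum_{j\ge1}2^j\|U_{n,n+j}\|\le(\rho+b)^n-\rho^n\le nb(\rho+b)^{n-1}\le\frac b{1-\rho-b}\le\frac{6Ma}{1-\rho}.
\]
The $j$-th block superdiagonal of $U$ thus has norm at most $2^{-j}\cdot6Ma/(1-\rho)$, and we sum over $j$.
\end{proof}

Crouzeix and Palencia \cite{CP17} proved that $\|p(U)\|\le(1+\sqrt2)\sup_{W(U)}|p|$ for every polynomial $p$ and every bounded operator $U$ on a Hilbert space. The constant has since been lowered to $2$, see \cite{LS}, but we will not need this. We obtain an inequality for nonlinear iterations with no remainder term and no restriction on the degree.

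\begin{theorem}\label{th:crouz}
In the setting of Lemma~\ref{le:lift}(ii), let $x_{k+1}=g(x_k)$ with $\|x_0-x^*\|\le a/2$, and let
\[
\Omega=\overline{\operatorname{conv}}\bigcup_{n\ge1}W(G^{\otimes n})+\frac{6Ma}{1-\rho}\,\D.
\]
Then for every polynomial $p(z)=\sum_kc_kz^k$,
\[
\Big\|\sum_kc_k(x_k-x^*)\Big\|\le a\,\|p(U)\phi_a(x_0-x^*)\|\le3\,\max_\Omega|p|\ \|x_0-x^*\|.
\]
\end{theorem}
\begin{proof}
We have $\phi_a(x_k-x^*)=U^k\phi_a(x_0-x^*)$, and the first block of this vector is $(x_k-x^*)/a$. This gives the first inequality. For the second, $W(U)\subset\Omega$ by Lemma~\ref{le:lift}, and $\|\phi_a(e)\|\le\frac2{\sqrt3}\|e\|/a$ for $\|e\|\le a/2$.
\end{proof}

\subsection{Chebyshev Bounds \& Convergence Rate}
From now on, $\Sigma$ is a compact subset of the open unit disk, symmetric about the real axis. Then $\Sigma^\times$ is compact too. On symmetric sets, real and complex polynomials give the same value in \eqref{eq:cheb}. Since $C_{N+N'}\le C_NC_{N'}$, the limit $\gamma(S)$ exists and $C_N(S)\ge\gamma(S)^N$.

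To cover momentum methods, we consider \emph{stationary algorithms}
\[
z_{k+1}=T(z_k),\qquad y_k=\Pi z_k,
\]
where $T$ has a fixed point $z^*$, and $\Pi$ is linear with $\|\Pi\|\le1$ and $\Pi z^*=x^*$. We say that a family of matrices $J$ is \emph{localized on} $\Sigma$ if, for each $\eta>0$, the resolvents $(\zeta-J)^{-1}$ exist and are uniformly bounded over the family and over $\dist(\zeta,\Sigma)\ge\eta$. This holds if $W(J)\subset\Sigma$. It also holds if each $J$ is orthogonally similar to a direct sum of uniformly bounded $2\times2$ blocks with eigenvalues in $\Sigma$.

\begin{theorem}\label{th:upper}
Consider a family of stationary algorithms, in arbitrary dimensions. Suppose that $T$ and $g$ are $M$-analytic, that $\max(1,\|G\|,\|(I-G)^{-1}\|)\le\kappa$, and that the Jacobians $J$ of $T$ are localized on $\Sigma$. There is $D_0>0$ such that KNA with $s=1/N$ satisfies
\[
\limsup_{N\to\infty}\big(\sup\|\yex-x^*\|\big)^{1/N}\le\gamma(\Sigma^\times),
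\]
where the supremum is over the family and over $\|z_0-z^*\|\le D_0$.
\end{theorem}
\begin{proof}
All constants in this proof are uniform over the family.

\emph{Change of norm.} Fix $\max_\Sigma|z|<\rho_1<\rho<1$. Cauchy's formula gives $\|J^k\|\le C\rho_1^k$. The Euclidean norm $|z|^2=\sum_{k\ge0}\rho^{-2k}\|J^kz\|^2$ therefore satisfies $\|z\|\le|z|\le C'\|z\|$ and $|Jz|\le\rho|z|$. We use it on the state space. Then $T$ is $C'M$-analytic, $\Pi$ still has norm at most one, and the $J$ are still localized. By Lemma~\ref{le:lift}(ii), for $D_0$ small enough, $|z_k-z^*|$ decreases geometrically at a uniform rate and $\|y_k-x^*\|\le1/(4\kappa M)$ for all $k$.

\emph{A polynomial for $U_0=\bigoplus_nJ^{\otimes n}$.} Let $\gamma(\Sigma^\times)<\gamma_1<\gamma_2$. Choose $m$ and a real polynomial $P$ of degree at most $m$, with $P(1)=1$ and $|P|\le\gamma_1^m$ on a neighborhood $V$ of $\Sigma^\times$. Choose $n_0$ with $\rho^{n_0}\D\subset V$. For $n>n_0$, von Neumann's inequality gives $\|P(J^{\otimes n})^j\|\le\gamma_1^{mj}$ for all $j$. For $n\le n_0$ we use
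\[
P(J^{\otimes n})^j=\frac1{(2\pi i)^n}\oint\cdots\oint P(\zeta_1\cdots\zeta_n)^j\,\bigotimes_{l=1}^n(\zeta_l-J)^{-1}\,d\zeta_1\cdots d\zeta_n,
\]
on a fixed contour that surrounds $\Sigma$ so closely that all the products lie in $V$. Altogether $\|P(U_0)^j\|\le C''\gamma_1^{mj}$. Fix $j$ so large that $Q=P^j$ satisfies $\|Q(U_0)\|\le\frac12\gamma_2^{m'}$, where $m'=mj$.

\emph{The nonlinear terms.} Let $a=s/(2\kappa+4)$, and let $U$ be the lift of $T$ at radius $a$. As $N\to\infty$ we have $\|U-U_0\|=O(1/N)$, while $\|U_0\|\le1$. Hence $\|Q(U)\|\le\gamma_2^{m'}$ for large $N$.

After $k_0=O(\log N)$ steps, $|z_{k_0}-z^*|\le a/2$. For large $N$, the series $F(e)=r(\Pi(z^*+e))$ satisfies $\sum_j\|F_j\|a^j\le(\kappa+2)a=s/2$. So all indices $k\ge k_0$ are kept, and Lemma~\ref{le:lift}(i) gives
\[
\phi_s(r_k)=\mathcal LU^{k-k_0}\phi_a(z_{k_0}-z^*),\qquad\|\mathcal L\|\le1.
\]
By \eqref{eq:delta}, for every real $p$ with $p(1)=1$ and degree at most $N-1-k_0$,
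\begin{equation}\label{eq:key}
\delta\le\|p(U)\phi_a(z_{k_0}-z^*)\|.
\end{equation}
We take the largest admissible power of $Q$ and get $\delta\le\gamma_2^{N-O(\log N)}$. The result follows from \eqref{eq:up}, since $\gamma_2>\gamma(\Sigma^\times)$ is arbitrary.
\end{proof}

For a single problem whose Jacobian $J$ has spectral radius below one, $\Sigma$ can be taken finite. Then $\Sigma^\times$ has finitely many points outside any disk centered at $0$, so $\gamma(\Sigma^\times)=0$ and KNA converges superlinearly. The hard instances below have dimension $O(N)$.

\subsection{Lower Bounds}
We will use the following classical estimate. If $\Gamma$ is a compact connected set with more than one point and $\deg p\le N$, then
\begin{equation}\label{eq:bw}
|p(z)|\le\exp\Big(2N\sqrt{\dist(z,\Gamma)/\operatorname{diam}\Gamma}\Big)\max_\Gamma|p|.
\end{equation}
Indeed, let $\Phi$ map the exterior of $\Gamma$ conformally onto $|w|>1$, with $\Phi(\infty)=\infty$. The Bernstein--Walsh inequality \cite{Ran} bounds $|p(z)|$ by $|\Phi(z)|^N\max_\Gamma|p|$. Loewner's distortion bound \cite{Pom} gives $\dist(z,\Gamma)\ge\operatorname{cap}(\Gamma)(|\Phi|+|\Phi|^{-1}-2)$, and $\operatorname{cap}\Gamma\ge\operatorname{diam}\Gamma/4$. We also recall that $\gamma(\Gamma)=1/|\Phi(1)|$ when $1$ is exterior to $\Gamma$, see \cite{DTT}.

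Write $S_n(\Sigma)=\Sigma\cup\Sigma^2\cup\dots\cup\Sigma^n$.

\begin{lemma}\label{le:fek}
Suppose that $\Sigma$ contains a compact connected set with more than one point.
\begin{enumerate}
\item[(i)] $\gamma(S_n(\Sigma))$ is positive and tends to $\gamma(\Sigma^\times)$ as $n\to\infty$.
\item[(ii)] For all $n$ and $N$, there are $z_0,\ldots,z_N\in S_n(\Sigma)$ and $\theta_0,\ldots,\theta_N\in\C$ such that
\begin{equation}\label{eq:id}
\sum_{i=0}^N\theta_iz_i^k=1\quad(0\le k\le N),\qquad|\theta_i|\le\gamma(S_n(\Sigma))^{-N}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S_n=S_n(\Sigma)$ and $\rho=\max_\Sigma|z|$. Let $p$ be optimal for $C_N(S_n)$. By \eqref{eq:bw}, $|p|\le e^{cN}C_N(S_n)$ on $\D$, where $c$ depends only on $\Sigma$. Evaluating at $1$ gives $\gamma(S_n)\ge e^{-c}$. Next, $\Sigma^\times\setminus S_n\subset\rho^n\D$. So with $j=\lceil cN/(n\log(1/\rho))\rceil$, the polynomial $z^jp$ is bounded by $C_N(S_n)$ on all of $\Sigma^\times$. Hence
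\[
\gamma(\Sigma^\times)^{1+c/(n\log(1/\rho))}\le\gamma(S_n)\le\gamma(\Sigma^\times),
\]
which proves (i).

For (ii), let the $z_i\in S_n$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials $l_i$ are then bounded by one on $S_n$, so $|l_i(1)|\le1/C_N(S_n)$. We take $\theta_i=l_i(1)$ and interpolate $z^k$ at the point $1$.
\end{proof}

We can now prove the main theorem. Let $E_N(K,M,D)$ be the smallest worst-case error of a rule that sees $x_0,\ldots,x_N$, where $x_{k+1}=g(x_k)$. The worst case is taken over all dimensions, all $M$-analytic maps $g$ with $W(G)\subset K$, and all $\|x_0-x^*\|\le D$.

\begin{theorem}\label{th:main}
Let $K$ be a compact convex subset of the open unit disk, symmetric about the real axis and not reduced to a point. For every $M>0$ there is $D_0>0$ such that, for all $0<D\le D_0$,
\[
\lim_{N\to\infty}E_N(K,M,D)^{1/N}=\gamma(K^\times).
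\]
This rate is attained by KNA with $s=1/N$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper} with $T=g$ and $\Pi=I$. Its assumptions hold because $\|G\|\le2$ and $\|(\zeta-G)^{-1}\|\le1/\dist(\zeta,K)$.

For the lower bound, fix $n$ and take $z_i,\theta_i$ from Lemma~\ref{le:fek}. Factor $z_i=\lambda_{i1}\cdots\lambda_{in_i}$ with $\lambda_{ij}\in K$ and $n_i\le n$, and fix $\lambda_0\in K$. Identify $\C$ with $\R^2$. We use complex coordinates $v_0$ and $v_{ij}$, and one coordinate $u_i$ for each $i$ with $n_i\ge2$. Define $g$ by
\[
v_0\mapsto\lambda_0v_0,\qquad v_{ij}\mapsto\lambda_{ij}v_{ij},\qquad u_i\mapsto\lambda_0u_i+\varepsilon\prod_jv_{ij}.
\]
Its fixed point is $0$. Its Jacobian is normal with eigenvalues in $K$, so $W(G)\subset K$. Different $i$ involve disjoint coordinates, so $g$ is $M$-analytic for some $\varepsilon\in(0,1]$ that depends only on $n$ and $M$.

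Start with $u=0$ and with all $v$ coordinates equal to $t=\min(1,D)/\sqrt{n(N+1)+1}$. At step $k$,
\[
z_i^k=\frac{v_{i1}}t\quad(n_i=1),\qquad z_i^k=\frac{v_0}t+\frac{(z_i-\lambda_0)u_i}{\varepsilon t^{n_i}}\quad(n_i\ge2).
\]
Substitute this in \eqref{eq:id} and take real parts. We obtain a linear form $l$ with $l(x_k)=1$ for all $k\le N$, and
\[
\|l\|\le\frac{3(N+1)}{\varepsilon t^n}\,\gamma(S_n(K))^{-N}.
\]

Let $R$ be the reflection in the hyperplane $\{l=1\}$. It is an isometry and fixes $x_0,\ldots,x_N$. So $R\circ g\circ R$ belongs to the same class and produces the same iterates. Its fixed point is at distance $2/\|l\|$ from that of $g$, hence $E_N\ge1/\|l\|$. Since $t^{-n}$ is polynomial in $N$, we get $\liminf E_N^{1/N}\ge\gamma(S_n(K))$. We conclude by letting $n\to\infty$.
\end{proof}

Nonlinearity costs nothing in the rate when $K^\times=K$, as for $[0,\rho]$, $[-\rho,\rho]$ or $\rho\D$. Otherwise the loss can be large. For $K=[-\rho,0]$, we have $\gamma(K)<0.18$ for all $\rho<1$. But $K^\times=[-\rho,\rho^2]$, and $\gamma(K^\times)=(1-\sqrt{1-\rho})/(1+\sqrt{1-\rho})$ tends to one as $\rho\to1$.

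\section{Convergence Rates on Gradient Descent}\label{s:grad}
Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $g(x)=x-\nabla f(x)/L$. We write
\[
\kappa=\frac L\mu,\qquad q=\frac1\kappa,\qquad\gamma_q=\frac{1-\sqrt q}{1+\sqrt q}.
\]
The rate $\gamma_q=\gamma([0,1-q])$ is that of conjugate gradients. It cannot be improved in high dimension, even on quadratics \cite{Nes}.

\begin{theorem}\label{th:gd}
Suppose that $\kappa\ge4$ and that $g$ is $M$-analytic at the minimizer $x^*$. Apply KNA to the gradient descent iterates $x_0,\ldots,x_{N-1}$.
\begin{enumerate}
\item[(i)] If $s\le1/(8\kappa^2M)$ and $\|x_0-x^*\|\le s/8$, then for all $N\ge1$,
\[
\|\yex-x^*\|\le48\,\kappa\,e^{-(N-1)/\sqrt\kappa}\,\|x_0-x^*\|.
\]
\item[(ii)] For any $x_0$, the choice $s=1/N$ gives
\[
\|\yex-x^*\|\le\gamma_q^N\,e^{C\sqrt N}\qquad\text{for all }N\ge C,
\]
where $C$ depends only on $\kappa$, $M$ and $\|x_0-x^*\|$.
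\end{enumerate}
\end{theorem}
\begin{proof}
Assume $s\le1/(8\kappa^2M)$. Strong convexity gives $\|x-x^*\|\le\kappa\|r(x)\|$, so the kept points satisfy the assumption of Theorem~\ref{th:opt}.

Take $a=s/4$ and $\rho=1-q$. Each $G^{\otimes n}$ is symmetric with spectrum in $[0,1-q]$. The set in Theorem~\ref{th:crouz} thus satisfies
\[
\Omega\subset[0,1-q]+\omega\D,\qquad\omega=\tfrac32\kappa Ms.
\]
The series of $r(x^*+e)$ satisfies $\sum_j\|F_j\|a^j\le2a=s/2$. So \eqref{eq:key} holds whenever $\|x_{k_0}-x^*\|\le a/2=s/8$.

Let $m=N-1-k_0\ge0$, and let $p$ be the rescaled Chebyshev polynomial of degree $m$, with $p(1)=1$ and $|p|\le2\gamma_q^m$ on $[0,1-q]$. We combine \eqref{eq:up}, \eqref{eq:key}, Theorem~\ref{th:crouz} and \eqref{eq:bw} to get
\[
\|\yex-x^*\|\le48\,\kappa\,\gamma_q^m\exp\Big(2m\sqrt{\omega/(1-q)}\Big)\,\|x_{k_0}-x^*\|.
\]
In case (i), we have $k_0=0$, $\omega\le3q/16$ and $1-q\ge3/4$. The exponential is then at most $e^{m\sqrt q}$, while $\gamma_q\le e^{-2\sqrt q}$. In case (ii), $\omega=O(1/N)$, and $k_0=O(\log N)$ because gradient descent contracts globally by the factor $1-q$.
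\end{proof}

The neighborhood in (i) does not depend on $N$, and the bound has no additive term. In (ii), the extrapolation uses neither $\mu$ nor $M$. Both statements apply to regularized logistic regression with constants independent of the dimension.

\section{Extrapolating Non-symmetric Algorithms}\label{s:nonsym}
The hard maps in Theorem~\ref{th:main} do not come from convex problems. We now build hard instances that do, by adding a term whose gradient vanishes along the iterates.

\begin{lemma}\label{le:w}
Let $\Sigma$ be as in Lemma~\ref{le:fek}, and fix $n\ge1$ and $R,D'>0$. For each $N\ge1$ there are $\lambda_1,\ldots,\lambda_I\in\Sigma$ with $I\le n(N+1)$, and a smooth function $w(v,u)$ on $\C^I\times\R$, odd in $u$, with the following properties.
\begin{enumerate}
\item[(i)] On the ball of radius $R$, $w=u\psi(v)$, where $\psi$ is a real polynomial of degree at most $n$ and $\psi(0)=1$.
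\item[(ii)] With $t=D'/\sqrt I$, we have $\nabla w(t\lambda_1^k,\ldots,t\lambda_I^k,0)=0$ for $0\le k\le N$.
\item[(iii)] The derivative tensors of $w$ of order at most $n+1$ have Euclidean norm at most $\Lambda=CN^C\gamma(S_n(\Sigma))^{-N}$ everywhere, where $C$ does not depend on $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Factor each $z_i$ of Lemma~\ref{le:fek} as $\prod_j\lambda_{ij}$, and use one coordinate $v_{ij}$ for each factor. Let
\[
\psi(v)=1-\operatorname{Re}\sum_i\theta_i\prod_j(v_{ij}/t),\qquad w=u\,\psi(v)\,\chi(\|v\|^2+u^2),
\]
where $\chi$ is a fixed smooth cutoff equal to one on $[0,R^2]$. At the points in (ii) we have $u=0$, and $\psi=0$ by \eqref{eq:id}, so $\nabla w=0$. Item (iii) holds because the dimension and $1/t$ are polynomially bounded in $N$.
\end{proof}

We will apply the lemma to sets $\Sigma_\eta$ that approximate a set $\Sigma$. Suppose that $\Sigma_\eta\to\Sigma$ in Hausdorff distance as $\eta\to0$, and that $\Sigma_\eta$ is a union of two connected compact sets whose diameters are bounded below. For fixed $n$, the set $S_n(\Sigma_\eta)$ is then a finite union of connected compact sets with diameters bounded below, and it converges to $S_n(\Sigma)$. By \eqref{eq:bw},
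\begin{equation}\label{eq:cont}
\liminf_{\eta\to0}\gamma(S_n(\Sigma_\eta))\ge\gamma(S_n(\Sigma)).
\end{equation}

\subsection{Nesterov's Accelerated Gradient Method}
With the notation of Section~\ref{s:grad}, $0<q<1$ and $\beta=\gamma_q$, the iterations read
\[
x_{k+1}=g(y_k),\qquad y_{k+1}=(1+\beta)x_{k+1}-\beta x_k.
\]

\subsubsection{Nesterov's Operator}
An eigenvalue $\omega\in[0,1-q]$ of $G$ gives a $2\times2$ block of the Jacobian $J$, with characteristic polynomial
\begin{equation}\label{eq:nes}
z^2-\omega\big((1+\beta)z-\beta\big).
\end{equation}
Since $4\beta/(1+\beta)^2=1-q$, its roots are conjugate, with $|z|^2=\omega\beta$ and $\operatorname{Re}z=\omega(1+\beta)/2$. They trace the circle
\[
\Sigma=\{\rho\cos\varphi\,e^{i\varphi}:|\varphi|\le\pi/2\},\qquad\rho=1-\sqrt q.
\]
The iterates converge locally at rate $\rho$, and on quadratics extrapolation improves this to $\gamma(\Sigma)=\gamma_q$.

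\subsubsection{Minimax Rate}
Let $E_N$ be the smallest worst-case error of a rule that sees $N$ steps of the method. The worst case is over all dimensions, all $f$ as above whose gradient step is $M$-analytic, and all pairs $(x_0,y_0)$ within distance $D$ of $(x^*,x^*)$. We do not require $x_0=y_0$.

\begin{theorem}\label{th:nes}
For all sufficiently small $D>0$, we have $\lim_NE_N^{1/N}=\gamma(\Sigma^\times)$. Moreover, as $q\to0$,
\[
1\le\frac{\log\gamma(\Sigma^\times)}{\log\rho}\le1+O(q^{1/8}).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} The map $T:(x_k,y_k)\mapsto(x_{k+1},y_{k+1})$ is $3M$-analytic, and its Jacobians are localized on $\Sigma$. Theorem~\ref{th:upper} applies.

\emph{Lower bound.} Fix $n$ and a small $\eta>0$. Let $\Sigma_\eta$ be the set of roots of \eqref{eq:nes} for $\omega=1-h/L$ and $h\in[\mu+\eta,L-\eta]$. It consists of two arcs of $\Sigma$. Apply Lemma~\ref{le:w} to $\Sigma_\eta$, with $R=1+1/M$ and $D'=D\sqrt\beta/4$. Let $h_j$ and $\omega_j$ correspond to $\lambda_j$, and define
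\[
f_\pm(v,u)=\frac12\sum_jh_j|v_j|^2+\frac\nu2u^2\pm\varepsilon w(v,u),\qquad\nu=\frac{\mu+L}2,\quad\varepsilon=\frac c\Lambda.
\]
Take $c>0$ small and independent of $N$. Then $\mu I\preceq\nabla^2f_\pm\preceq LI$ everywhere. Since $\nabla w(0)=(0,1)$, we have $\Lambda\ge1$, and the minimizers have norm at most $\varepsilon/\mu\le\min(1,D/4)$. On the ball of radius $1/M$ around them, $f_\pm$ is a polynomial whose higher derivatives are $O(c)$. So the gradient steps are $M$-analytic.

Start from $y_0=((t)_j,0)$ and $x_0=((t\omega_j/\lambda_j)_j,0)$. As $|\omega_j/\lambda_j|\le\beta^{-1/2}$, this pair is within distance $D$ of the solution. By \eqref{eq:nes} and Lemma~\ref{le:w}(ii), both functions produce $y_k=((t\lambda_j^k)_j,0)$ for $k\le N$, with the same gradients.

Because $w$ is odd in $u$, the two minimizers have the form $(v^*,\pm u^*)$, where $\nu u^*=-\varepsilon\psi(v^*)$. On the ball of radius $R$ we have $\psi=\partial_uw$, so $|\psi(v^*)-1|\le\Lambda\varepsilon/\mu\le1/2$. Thus $E_N\ge|u^*|\ge\varepsilon/(2\nu)$, which gives $\liminf E_N^{1/N}\ge\gamma(S_n(\Sigma_\eta))$. We let $\eta\to0$ using \eqref{eq:cont}, then $n\to\infty$.

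\emph{The size of $\gamma(\Sigma^\times)$.} The inclusion $\Sigma^\times\subset\rho\D$ gives $\gamma(\Sigma^\times)\le\rho$. Conversely, let $\deg p\le N$ and $|p|\le1$ on $\Sigma^\times$. We bound $p$ at $\rho e^{i\tau}$, $|\tau|\le\pi$, in two ways. First, $|p|\le1$ on the circle $\Sigma$, so
\[
|p(\rho e^{i\tau})|\le|2e^{i\tau}-1|^N\le e^{N\tau^2}.
\]
Second, for $n\ge3$, the set $\Sigma^n$ contains the closed curve $\tau\mapsto\rho^n\cos^n(\tau/n)e^{i\tau}$. This curve surrounds the disk of radius $\rho^n\cos^n(\pi/n)$ centered at $0$. Hence
\[
|p(\rho e^{i\tau})|\le e^{N\xi},\qquad\xi=(n-1)\log(1/\rho)-n\log\cos(\pi/n).
\]
The choice $n=\lceil q^{-1/4}\rceil+2$ gives $\xi=O(q^{1/4})$.

The function $\log|p(z)/z^N|$ is subharmonic on $|z|>\rho$, including at infinity. The Poisson kernel of this domain at $1$ is $(1-\rho^2)/|1-\rho e^{i\tau}|^2\le\pi^2(1-\rho)/(2\rho\tau^2)$. Therefore
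\[
\frac{\log|p(1)|}N\le\log\frac1\rho+\frac{\pi(1-\rho)}{4\rho}\int_{-\pi}^\pi\frac{\min(\tau^2,\xi)}{\tau^2}\,d\tau\le\log\frac1\rho+\frac{\pi(1-\rho)\sqrt\xi}\rho.
\]
Since $1-\rho\le\log(1/\rho)$, the claim follows.
\end{proof}

On ill-conditioned analytic problems, extrapolated gradient descent is thus asymptotically about twice as fast as the best worst-case extrapolation of Nesterov's method.

\subsection{Chambolle--Pock's Primal-Dual Algorithm}
Consider the saddle point problem $\min_x\max_y f(x)+y^TBx$. Here $f$ is convex, and $B$ is square with singular values in $[\sqrt q,1]$, where $0<q<1$. With unit step sizes and unit momentum, the algorithm of \cite{CP11} reads
\[
x_{k+1}=\operatorname{prox}_f(x_k-B^Ty_k),\qquad y_{k+1}=y_k+B(2x_{k+1}-x_k).
\]

\subsubsection{Chambolle--Pock's Operator in the Bilinear Case}
When $f=0$, a singular value $b=\sin\varphi$ gives a $2\times2$ block with characteristic polynomial $(z-1)^2+b^2(2z-1)$. The spectrum thus lies on the arc
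\[
\Sigma=\{\cos\varphi\,e^{\pm i\varphi}:\varphi_0\le\varphi\le\pi/2\},\qquad\varphi_0=\arcsin\sqrt q,
\]
and the iterates converge at rate $\rho=\sqrt{1-q}$.

Let $P_m$ be the Chebyshev polynomial of degree $m$ with $P_m(0)=1$ and $|P_m|\le2\gamma_q^m$ on $[q,1]$. Since $|2z-1|=1$ on $\Sigma$, the polynomial
\[
(2z-1)^mP_m\big(-(z-1)^2/(2z-1)\big)
\]
shows that $\gamma(\Sigma)\le\sqrt{\gamma_q}\le e^{-\sqrt q}$. On bilinear problems, extrapolation therefore reduces the number of iterations per digit from order $1/q$ to order $1/\sqrt q$.

\subsubsection{Cubic Perturbations}
Fix any $\eta_0,D>0$. Let $E_N$ be the smallest worst-case error of a rule that estimates the saddle point from $B$ and $(x_k,y_k)_{k\le N}$. The worst case is over all dimensions, all $B$ as above, and all starting points within distance $D$ of the solution. It is also over all convex $f$ whose second and third derivatives are bounded by $\eta_0$, and which equal a cubic polynomial on the unit ball.

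\begin{theorem}\label{th:cp}
With $\alpha=\pi/(\pi+2\varphi_0)$,
\[
\liminf_{N\to\infty}E_N^{1/N}\ge\frac{1-q^\alpha}{1+q^\alpha}.
\]
As $q\to0$, the right-hand side is $\exp(-(2+o(1))q)=\rho^{4+o(1)}$.
\end{theorem}
\begin{proof}
Let $\eta\le\eta_0/2$ be small and positive, and let $a=1/(1+\eta)$. For $f=\frac\eta2\|x\|^2$, the block associated with $b$ has characteristic polynomial
\[
(z-a)(z-1)+ab^2(2z-1).
\]
Each root $\lambda$ gives the complex solution $x_k=\lambda^k$, $y_k=(a-\lambda)\lambda^k/(ab)$. Let $\Sigma_\eta$ be the set of roots for $b\in[\sqrt q,1]$. It consists of two continuous branches, running from near $\rho e^{\pm i\varphi_0}$ to near $0$, and it converges to $\Sigma$ as $\eta\to0$.

Apply Lemma~\ref{le:w} to $\Sigma_\eta$ with $n=2$ and $R=1$. Let $B$ be diagonal, equal on the coordinate $v_j$ to the value $b_j$ that corresponds to $\lambda_j$, and equal to $1$ on the coordinate $u$. Define
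\[
f_\pm(x)=\frac\eta2\|x\|^2\pm\varepsilon w(x),\qquad\varepsilon=\min(\eta,D/2)/\Lambda.
\]
These functions belong to the class. The saddle points are $x^*=0$ and $y^*=-B^{-T}\nabla f_\pm(0)=(0,\mp\varepsilon)$.

Start each block at $t$ times the solution above, and start the last primal and dual coordinates at zero. This point is within distance $D$ of both saddle points if $D'$ is a small enough constant. The next primal iterate is the unique solution of $x+\nabla f_\pm(x)=x_k-B^Ty_k$. By Lemma~\ref{le:w}(ii), the unperturbed iterate solves this equation for all $k<N$. Both problems thus produce the same data, and $E_N\ge\varepsilon$. Letting $\eta\to0$ in \eqref{eq:cont}, we get
\[
\liminf_NE_N^{1/N}\ge\gamma(S_2(\Sigma))\ge\gamma(\Sigma^2).
\]

The set $\Sigma^2$ contains the points $\rho e^{-i\varphi_0}\cdot\cos\varphi\,e^{i\varphi}$ for $\varphi_0\le\varphi\le\pi/2$. They form a circular arc from $\rho^2$ to $0$, which meets the real axis at the angle $\pi/2-\varphi_0$. This arc and its conjugate bound a lens. The map $\zeta(z)=(1-\rho^2/z)^\alpha$ sends the exterior of the lens onto the right half-plane, with $\zeta(\infty)=1$ and $\zeta(1)=q^\alpha$. The exterior conformal map is thus $\Phi=(1+\zeta)/(1-\zeta)$, and
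\[
\gamma(\Sigma^2)\ge\frac1{|\Phi(1)|}=\frac{1-q^\alpha}{1+q^\alpha}.
\]
Finally, $1-\alpha=O(\sqrt q)$, so $q^\alpha/q\to1$ as $q\to0$.
\end{proof}

However small the cubic term and the initial distance, every extrapolation rule needs order $1/q$ iterations per digit in the worst case, as $N\to\infty$. The square-root speedup of the bilinear case can only be kept by changing the iterates themselves.

\end{document}
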